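# Recovering the Nonlinearity of a Hammerstein System Started from Rest: The Logarithmic Price of Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—The problem of recovering, up to scale and shift, a nondegenerate nonlinearity of Hölder smoothness $s\ge1$ from $N$ measurements of a Hammerstein system is considered. The system starts from rest, the input is i.i.d. with a known regular density, and the noise is sub-Gaussian with known level $\sigma\le1$. The impulse response is only assumed to have a unit first term and bounded energy, so it may be as long as the record. It is shown that the minimax integrated squared error equals, up to constant factors, that of a static element measured $N/L$ times, where $L=1+\log\min(1/\sigma,N)$. Thus the "system noise" can be removed without a model of the dynamics, and the logarithmic loss of data is unavoidable. For noise-free data the minimax error is of order $(\log N/N)^{2s}$. The estimates exploit the zeros of the transform of the unmeasured internal signal.**

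***Index Terms*—Hammerstein system, minimax rate, nonparametric identification, pre-filtering, zeros of random power series.**

## I. Introduction

This paper concerns the accuracy with which the static characteristic of a Hammerstein system can be recovered when the linear block is unknown. The *nonparametric* estimates [2], [3] need no model of that block, since they treat the response to past inputs as a disturbance. Their squared error is therefore of order $N^{-2s/(2s+1)}$ even if the measurements are exact. A static element, in contrast, can be recovered more and more accurately as the noise level $\sigma$ decreases [7], [8].

Mzyk [1] proposed to remove this "system noise" by inverse filtering, for autoregressive dynamics of known order. Related efficiency results concern parametric lag structures [4] and additive models with a fixed number of components [5]. The algorithm of [6], for systems at rest, uses a parametric nonlinearity and a prior enforcing exponential decay of the impulse response. All these methods rely on the linear block being simple compared with the length of the record.

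The aim of this paper is to determine what such knowledge is worth. Without it the task may seem hopeless. There are as many unknown impulse response terms as measurements, and every characteristic that does not vanish at the first input fits the data exactly with some FIR block. Nevertheless, for a system at rest and under (A1)–(A3) below, a bound on the energy of the impulse response suffices to remove the system noise. The whole price is a division of the record length by a logarithm of the signal-to-noise ratio, and no estimate pays less. Neither bound appears to have been known.

The reason is that the transform of the internal signal has zeros in the unit disc, and no stable block can cancel them. About $N/L$ of them lie deep enough to be visible in the record with accuracy $e^{-L}$. Each gives a linear equation for the nonlinearity that does not involve the dynamics.

Several tools are borrowed. Zeros of a convolution are used in blind deconvolution [9], and Gaussian limits of random power series are known [10]. The selection rule of Section IV-C combines Birgé's method [11] with tests between convex sets [12]. The telescoping in Lemma 2 is modelled on [13].

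## II. Statement of the Problem

### A. Hammerstein System

The system is at rest before time $0$, so that

$$y_k=\sum_{i=0}^{k}\gamma_i\,\mu(u_{k-i})+z_k,\qquad k=0,\dots,N-1. \tag{1}$$

Fix $s\ge1$ and put $l=\lceil s\rceil-1$. Let $\|g\|_{(s)}$ be the largest of the sup norms of $g,\dots,g^{(l)}$ on $[0,1]$ and the $(s-l)$-Hölder constant of $g^{(l)}$.

*Assumptions*

**(A1)** $\mu$ belongs to the class $\mathcal M$ defined by $\|\mu\|_{(s)}\le B$ and $\operatorname{var}\mu(u_0)\ge v_0^2$, where $0<v_0^2<B^2\operatorname{var}(u_0)/4$.

**(A2)** $\gamma_0=1$ and $\sum_i\gamma_i^2\le\Gamma^2$, where $\Gamma>1$.

**(A3)** $\{u_k\}$ and $\{z_k\}$ are independent i.i.d. sequences. The input has a density $f$ on $[0,1]$, bounded away from zero and infinity. The noise satisfies $Ee^{tz_k}\le e^{\sigma^2t^2/2}$ for all real $t$, where $0\le\sigma\le1$.

The quantities $s,B,v_0,\Gamma,f,\sigma$ are known. No order, decay rate or minimum-phase property is assumed.

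### B. Estimation Error

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(f)$, and write $Eg=Eg(u_0)$. As usual, the characteristic is sought up to scale and shift:

$$\ell(\hat\mu,\mu)=\min_{a,b\in\mathbb R}\|a\hat\mu+b-\mu\|^2,\qquad \mathcal R_N(\sigma)=\inf_{\hat\mu}\ \sup_{\text{(A1)–(A3)}}E\,\ell(\hat\mu,\mu). \tag{2}$$

Note that $\ell\le B^2$. Define

$$\rho(n,\sigma)=(\sigma^2/n)^{2s/(2s+1)}+n^{-2s},\qquad L=1+\log\min(1/\sigma,N). \tag{3}$$

Here $\rho(n,\sigma)$ is the order of the minimax error for a static element measured at $n$ equidistant points [7], [8].

***Theorem 1:*** Under (A1)–(A3) there are positive $c,C,N_0$, depending only on $s,B,v_0,\Gamma,f$, such that for all $N\ge N_0$ and all $\sigma\in[0,1]$

$$c\,\rho(N/L,\sigma)\le\mathcal R_N(\sigma)\le C\,\rho(N/L,\sigma).$$

Put $\kappa=1/(20s)$. The upper bound follows from Theorem 2 if $\sigma\ge N^{-\kappa}$, and from Theorem 3 otherwise, since then $L\asymp\log N$. The lower bound follows from Theorem 4.

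### C. Conventions

Throughout, $N$ is large and $c,C$ are generic constants with the dependence stated in Theorem 1. For a sequence $x=(x_k)_{k\ge0}$, $|x|$ is the Euclidean norm and

$$|x|_m^2=m^{-1}\sum_k e^{-2k/m}x_k^2 .$$

In this norm, in convolutions and in transforms, a function $g$ on $[0,1]$ stands for the sequence $(g(u_k))$.

When $[0,1]$ is split into $K$ equal *cells* $I$, their probabilities are $p_I$. The *label* of $u_k$ is its cell, and $\bar g$ is the step function of the conditional means of $g$ on the cells.

The inequalities of Hoeffding, Bernstein and McDiarmid are used in their standard forms [14]. Talagrand's inequality [14] is used as follows: a convex 1-Lipschitz function of independent variables in $[-t,t]$ differs from its mean by more than $Ct\sqrt x$ with probability at most $2e^{-x}$.

## III. Standard Estimate and Local Transforms

### A. Orthogonal Series Estimate

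Differencing prevents the mean of $\mu(u_k)$ from accumulating. Let $\dot x_k=x_k-x_{k-1}$, with $x_{-1}=0$, and let $h=\dot\gamma$. Then $h_0=1$, $|h|\le2\Gamma$ and $h*1=\gamma$. Hence

$$\dot y=h*\mu+\dot z,\qquad E(h*g)_k^2\le4\Gamma^2\|g\|^2 . \tag{4}$$

Let $\mathcal P_d$ be the space of piecewise polynomials of degree at most $l$ on $d$ equal intervals, and $\Pi_d$ the orthogonal projection onto it. For any orthonormal family $\{\phi_i\}\subset\mathcal P_d$,

$$\sum_i\phi_i^2\le Cd,\qquad \|g-\Pi_dg\|_\infty\le C\|g\|_{(s)}d^{-s}. \tag{5}$$

With an orthonormal basis of the zero-mean functions in $\mathcal P_d$, the standard estimate is

$$\hat R=\sum_i\Big(\frac1N\sum_{k<N}\dot y_k\phi_i(u_k)\Big)\phi_i . \tag{6}$$

For any zero-mean $\phi\in\mathcal P_d$ of unit norm, the variables $\dot y_k\phi(u_k)-\langle\mu,\phi\rangle$ are martingale differences with bounded variance. Thus

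$$E\langle\hat R-\mu,\phi\rangle^2\le C/N. \tag{7}$$

### B. Local Transforms

For an angle $\theta$ and complex $|\lambda|\le2$, put $\zeta_\theta(\lambda)=\exp\{i\theta+(\lambda-3)/m\}$ and

$$X_\theta[x](\lambda)=m^{-1/2}\sum_kx_k\zeta_\theta(\lambda)^k,\qquad H_\theta(\lambda)=\sum_kh_k\zeta_\theta(\lambda)^k. \tag{8}$$

Then $X_\theta[h*x]=H_\theta X_\theta[x]$. The symbol $\int$ denotes integration over $\theta$ with total mass one, and $\|F\|_*=\sup_{|\lambda|\le1}|F(\lambda)|$. The Poisson formula on $|\lambda|=2$ and Parseval's identity give

$$\int\|X_\theta[x]\|_*^2\le3|x|_m^2,\qquad \int\|H_\theta\|_*^2\le3|h|^2. \tag{9}$$

Let $\mathrm{id}(\lambda)=\lambda$. By Rouché's theorem, an analytic $F$ with $\|F-\mathrm{id}\|_*\le1/8$ has exactly one zero $\lambda(F)$ in the unit disc. By Cauchy's estimate, for two such functions

$$|\lambda(F)|\le\|F-\mathrm{id}\|_*,\qquad|\lambda(F)-\lambda(\tilde F)|\le2\|F-\tilde F\|_* . \tag{10}$$

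Let $Z,Z'$ be independent circular complex Gaussian analytic functions with covariance $1/(6-\lambda-\bar\lambda')$. Their reproducing kernel space contains all $(6-\lambda)^{-j}$, $j\ge1$. By Runge's theorem, every $\|\cdot\|_*$-neighbourhood of a polynomial therefore has positive probability.

***Lemma 1:*** Let the input be continued to all $k\ge0$. Let $\Psi$ be a bounded functional, Lipschitz for $\|\cdot\|_*$, and let $D,\delta>0$. There is $c'>0$ such that, for large $m$,

$$P\Big\{\Big|\int\varphi(\theta)\big[\Psi(X_\theta[g_1],X_\theta[g_2])-E\Psi(Z,Z')\big]\Big|>\delta\Big\}\le e^{-c'm},$$

uniformly over real $\varphi$ with $\int\varphi^2\le D$ and zero-mean orthonormal $g_1,g_2$ bounded by $D$. The same holds for one function.

*Proof:* Fix $\theta\notin\pi\mathbb Z$ and any sequence of admissible pairs, with $m\to\infty$. The covariance of $X_\theta[g_j]$ is $m^{-1}\sum_ke^{(\lambda+\bar\lambda'-6)k/m}$, which tends to that of $Z$. The corresponding sum without conjugation contains $e^{2ik\theta}$ and tends to zero. The cross-covariances vanish.

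The summands are $O(m^{-1/2})$, so Lindeberg's theorem gives convergence of the finite-dimensional laws. Bounded second moments on $|\lambda|=2$ and Montel's theorem give tightness. By the Cauchy–Schwarz inequality and dominated convergence, the mean of the integral in the lemma tends to zero uniformly.

Call this integral $\Phi(u)$, and put $\mathsf d(u,u')=m^{-1}\sum_ke^{-2k/m}1[u_k\ne u_k']$. By (9),

$$|\Phi(u)-\Phi(u')|\le C'\mathsf d^{1/2}\le\delta/4+C''\mathsf d.$$

So $\Phi$ is within $\delta/4$ of $\inf_{u'}\{\Phi(u')+C''\mathsf d(u,u')\}$. The latter function has bounded differences whose squares sum to $O(1/m)$, and McDiarmid's inequality applies. ∎

## IV. The Proposed Algorithms

### A. The Two Stage Method

Let $\sigma\ge N^{-\kappa}$. In Sections IV-A and IV-B, the sequences $\dot y$ and $(g(u_k))$ are set to zero for $k\ge N$. Take $m=N/(C_0L)$, with a large constant $C_0\ge2s$, and powers of two $K\le d_0\le d$ such that

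$$K\asymp N^\kappa,\qquad d\asymp(m/\sigma^2)^{1/(2s+1)},\qquad d_0\asymp\sigma^2d .$$

Put $\eta=1/(100\Gamma)$, $\omega(F)=(1-\|F-\mathrm{id}\|_*/\eta)_+$ and $p=E\omega(Z)>0$.

**Step 1.** Compute (6). Let $\hat b$ be its step function of cell means, and put $\hat r=\hat R-\hat b$. Set $F_\theta=X_\theta[\hat b/\|\hat b\|]$, $\omega_\theta=\omega(F_\theta)$ and, where $\omega_\theta>0$, $\lambda_\theta=\lambda(F_\theta)$. Apply to $\dot y$ the filter

$$x_k^f=\sqrt m\,e^{-3k/m}\operatorname{Re}\int e^{-ik\theta}\,\omega_\theta\,X_\theta[x](\lambda_\theta). \tag{11}$$

This filter reads the output transform only at zeros of the estimated internal signal.

**Step 2.** Take an orthonormal basis $\{\phi_i\}$ of $\{\phi\in\mathcal P_d:\bar\phi=0\}$, each member supported in one cell. Compute

$$\tilde r=\sum_i\Big(\frac1m\sum_{k<N}\dot y_k^f\phi_i(u_k)\Big)\phi_i, \tag{12}$$

$$\hat\mu=\Pi_{d_0}\hat R+\hat\beta^{-1}(\tilde r-\Pi_{d_0}\tilde r),\qquad \hat\beta=\max\{p/20,\ \|\tilde r\|/\|\hat r\|\}. \tag{13}$$

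Ratios with zero denominator are set to zero.

### B. Properties of the Two Stage Method

***Theorem 2:*** Under (A1)–(A3), if $N^{-\kappa}\le\sigma\le1$, the estimate (13) satisfies $E\ell(\hat\mu,\mu)\le C(\sigma^2L/N)^{2s/(2s+1)}$.

*Proof:* Put $\epsilon^2=\sigma^2d/m\asymp d^{-2s}$, which is the claimed order. Since $\ell$ is bounded and $1/N\le\epsilon^2$, events of probability $O(1/N)$ may be discarded. Let $b=\bar\mu-E\mu$ and $r=\mu-\bar\mu$. Then $\|b\|\ge v_0/2$ and $\|r\|_\infty\le B/K\le C\sigma$. By Bessel's inequality and (9),

$$\sum_ke^{6k/m}(x_k^f)^2\le3m|x|_m^2 . \tag{14}$$

In parts (a) and (b) the filter is built from $b$ instead of $\hat b$, so it depends only on the labels.

*(a) Variance.* For $k<N$,

$$\dot y=h*b+h*r+(E\mu)\gamma+\dot z .$$

The filter annihilates the full convolution $h*b$. Hence the part of $h*b$ with $k<N$ may be replaced by minus its part with $k\ge N$. This gives $\dot y^f=x^f+A\,(r(u_j))_{j<N}$, where $x$ depends only on the labels and the noise, and

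$$E|x|_m^2\le C(e^{-2N/m}+1/m+\sigma^2)\le C\sigma^2 .$$

Column $j$ of $A$ is the filtered sequence $(h_{k-j})_{k<N}$, so $\sum A_{kj}^2\le Cm$ by (14).

Condition on the labels and the noise. The inputs remain independent, and $\phi_i(u_k)$ and $r(u_k)$ are centred. By (5) and (14), the conditional variances of the coefficients in (12) sum to at most

$$Cdm^{-2}\Big(m|x|_m^2+\|r\|_\infty^2\sum A_{kj}^2\Big).$$

The expectation of this is at most $C\epsilon^2$. On the cell $I$, the conditional mean of $\tilde r$ is $\beta_I\Pi_dr$, where

$$\beta_I=(mp_I)^{-1}\sum_{k<N:\,u_k\in I}A_{kk}.$$

*(b) Gain.* Without the cut-off of the columns at $N$, $A_{kk}$ would equal

$$a_k=\operatorname{Re}\int\omega_\theta\,e^{(\lambda_\theta-6)k/m}H_\theta(\lambda_\theta).$$

By (14), $|A_{kk}-a_k|\le Ce^{-3k/m-N/m}$. We have $\int H_\theta(0)=1$ and $\int\|H_\theta\|_*<4\Gamma$. Lemma 1 therefore gives, outside a negligible event,

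$$\int\omega_\theta\operatorname{Re}H_\theta(0)\ge p/2,\qquad\int\omega_\theta\|H_\theta\|_*\le5\Gamma p .$$

Here we used that $C_0$ is large: by (9), cutting the input at $N$ changes these integrals by $O(e^{-C_0})$.

Since $|\lambda_\theta|\le\eta$, Schwarz's lemma yields $a_k\ge\frac p2e^{-6k/m}-10\eta\Gamma p\,e^{-5k/m}$. Hence $\beta=m^{-1}\sum_{k<N}a_k$ lies in $[p/20,C]$.

The sequences $a_k$ and $e^{-3k/m}$ have bounded total variation. By Hoeffding's inequality, we may assume that all partial sums of $1[u_k\in I]-p_I$ are $O(\sqrt{N\log N})$. Summation by parts gives

$$\max_I|\beta_I-\beta|\le C\big(e^{-N/m}+K\sqrt{N\log N}/m\big)\le C\sigma^{2s}. \tag{15}$$

*(c) Replacing $b$ by $\hat b$.* Let $\{\psi_i\}$ be an orthonormal basis of the zero-mean step functions. Outside a negligible event,

$$\sup_{i,\theta}\|X_\theta[\psi_i]\|_*\le C\sqrt{K\log N},\qquad|\dot y|_m\le C\sqrt{\log N},\qquad|\phi|_m\le C\|\phi\|\quad(\phi\in\mathcal P_d).$$

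The first bound is Hoeffding's inequality on a grid of polynomial size. The second holds because each $\dot y_k$ is sub-Gaussian with bounded mean. The third follows from Bernstein's inequality for the weighted input counts in the $d$ intervals.

Thus $F_\theta$ changes by at most $\Delta=CK\sqrt{\log N}\,\|\hat b-b\|$. By (10), the integrand in (11) changes by at most $C\Delta\|X_\theta[x]\|_*$. Bessel's inequality then shows that $\tilde r$ changes by at most $C\Delta|\dot y|_m$ in norm. By (7), the mean square of this change is at most $CK^3\log^2N/N$. This is at most $\epsilon^2$, because $5\kappa<1/(2s+1)$.

*(d) Conclusion.* On the retained event we have $\tilde r=\beta_I\Pi_dr+e$ on each cell $I$, where $\|e\|$ has mean square at most $C\epsilon^2$.

The oscillation of $\mu$ on some cell is at least $v_0/K$. Since $\mu$ is Lipschitz, $\|r\|\ge cK^{-3/2}$, and by (5) also $\|\Pi_dr\|\ge cK^{-3/2}$. The quantity $\max_I|\beta_I/\hat\beta-1|$ is bounded, and by (15) it is at most

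$$C\sigma^{2s}+CK^{3/2}\big(\|e\|+\|\hat r-\Pi_dr\|\big).$$

By (7), its mean square is at most $C(\sigma^{4s}+K^3d/N)\le C\sigma^{4s}$.

Finally, $\Pi_{d_0}$ commutes with multiplication by step functions. So the mean square of $\|\hat\mu-(\mu-E\mu)\|$ on the retained event is at most

$$C\big(d_0/N+\epsilon^2+\sigma^{4s}d_0^{-2s}+d^{-2s}\big)\le C\epsilon^2 .\qquad∎$$

### C. Very Small Noise

For smaller $\sigma$, we compare candidate characteristics directly. The key fact is that a wrong candidate is large at many zeros generated by the right one. In this subsection the input is continued to all $k\ge0$, for the proofs only.

***Lemma 2:*** There are $c_1,C_1>0$ such that, for each $\nu_0\in\mathcal M$ and large $m$, the following holds with probability at least $1-m^{-4s}$. For every $\nu\in\mathcal M$ with $\ell(\nu_0,\nu)^{1/2}\ge C_1m^{-s}$, there is a set of angles of measure at least $c_1$ on which $X_\theta[\nu_0]$ has a zero $\lambda'_\theta$ in the unit disc and

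$$|X_\theta[\nu](\lambda'_\theta)|\ge c_1\,\ell(\nu_0,\nu)^{1/2}.$$

*Proof:* Let $\vartheta>0$ be a small constant, and use $K=\lceil\vartheta^{-2}\rceil$ cells. The constants $c,C$ do not depend on $\vartheta$, while $C'$ may. The constant $C_1$ is chosen last.

Put $b=\bar\nu_0-E\nu_0$, so that $\|b\|\ge v_0/2$. Write $\nu=\alpha\nu_0+g+a$, with scalars $\alpha,a$ and $g\perp1,b$. Then $\|g\|_{(s)}+|a|\le C$ and $\|g\|^2\ge\ell(\nu_0,\nu)$. It suffices to treat the family $\mathcal F$ of such $g$ with $\epsilon/2<\|g\|\le\epsilon$, for each of $O(\log m)$ dyadic values $\epsilon\ge C_1m^{-s}$.

Put $F_\theta=X_\theta[b/\|b\|]$ and

$$\Omega=\{\theta:\cos\theta\le0,\ \|F_\theta-\mathrm{id}\|_*<1/16\},\qquad\mathcal Zx(\theta)=X_\theta[x](\lambda(F_\theta))\quad(\theta\in\Omega).$$

Both $\Omega$ and the operator $\mathcal Z$ depend only on the labels.

*(a) Nets.* For $0<t\le C$, the family $\mathcal F$ has a sup-norm $t$-net of log-cardinality at most

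$$Ct^{-1/s}(\epsilon/t)^2\log(2+t/\epsilon). \tag{16}$$

Indeed, take $d\asymp t^{-1/s}$ and expand $\Pi_dg$ in an orthonormal basis whose members are each supported in one interval. Round the coefficients towards zero to multiples of $ct/\sqrt d$. The resulting integer vectors have $\ell_1$-norm at most $n=\lfloor Cd\epsilon^2/t^2\rfloor$, and there are at most $2^n\binom{\lceil s\rceil d+n}{n}$ of them.

Optimizing $d$ in (5) also gives $\|g\|_\infty\le C\epsilon^{2s/(2s+1)}$.

*(b) Layers.* Let $J\ge0$ be the least integer with $2^J\epsilon\ge\sup_{\mathcal F}\|g\|_\infty$. For $0\le j\le J$, let $\pi_jg$ be a net point within $\vartheta2^j\epsilon$ of $g$, and put $t_j=2^j\epsilon K/\vartheta$. For $j=J,\dots,1$ define

$$S_j=\{|\pi_jg|\ge t_j\}\setminus\bigcup_{i>j}S_i .$$

Let $S_0$ be the rest of $[0,1]$, and $U_j=S_0\cup\dots\cup S_j$. On $S_j$ we have $|g|\le3t_j$. For $j\ge1$ we also have $|g|\ge t_j/2$ there, so $P(S_j)\le4\epsilon^2/t_j^2$. In particular, $S_0$ carries at least half the mass of each cell.

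Put $g_j=1_{S_j}\pi_jg$ and $\tilde g_j=g_j-1_{U_j}c_j$, where the step function $c_j$ equals the mean of $g_j$ over $I\cap U_j$ on the cell $I$. These functions are bounded by $8t_j$ and are determined by $\pi_jg,\dots,\pi_Jg$. The $\tilde g_j$ are orthogonal to each other and to all step functions. Moreover:

- for $j\ge1$, $|c_j|\le CKt_jP(S_j)\le C\vartheta2^{-j}\epsilon$;
- $|c_0-\bar g|\le\vartheta\epsilon+CK\epsilon P(S_0^c)^{1/2}\le C\vartheta\epsilon$;
- outside $S_0$, $|\bar g|\le C\sqrt K\epsilon\le C\vartheta|g|$.

Approximate $\bar g$ and $a$ uniformly within $\vartheta\epsilon$ by a step function $q\perp1,b$ with $\|q\|\le\epsilon$ and by a constant $a'$. At most $m^{C'}$ pairs $(q,a')$ are needed. For $e=g+a-q-a'-\sum\tilde g_j$, the bounds above give, pointwise,

$$|e|+\Big|g-\sum g_j\Big|\le C\vartheta(\epsilon+|g|). \tag{17}$$

Consequently $\|q\|^2+\sum\|\tilde g_j\|^2\ge\epsilon^2/16$ and $\sum\|g_j\|^2\le C\epsilon^2$.

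By (16), the number of tuples $(q,a',\pi_jg,\dots,\pi_Jg)$ is at most $e^{M_j}$, where

$$M_j=C'\log m+C'\epsilon^{-1/s}(j+1)2^{-j(2+1/s)}.$$

Put $\Delta_j=t_j\{(M_j+\log^2m)/m\}^{1/2}$. For large $C_1$ and $m$,

$$\sum_j\Delta_j\le C'\epsilon\big(C_1^{-1/(2s)}+\epsilon^{-1/(2s+1)}m^{-1/2}\log m\big)\le\vartheta\epsilon. \tag{18}$$

*(c) Labels.* The following statements hold outside an event of exponentially small probability. By Hoeffding's inequality, for each cell both $m^{-1}\sum_{u_k\in I}e^{-2k/m}$ and $m^{-1}\sum_{u_k\in I}e^{-8k/m}$ lie in $[cp_I,Cp_I]$. By Lemma 1, $\Omega$ has measure at least $c$. For each $q\ne0$ in the net, so do both sets

$$\{\theta\in\Omega:\|X_\theta[q/\|q\|]\mp1\|_*<1/2\}.$$

Since $\operatorname{Re}X_\theta[1]>0$, on one of these two sets

$$|\mathcal Z(q+a')|\ge\|q\|/2 . \tag{19}$$

From now on we condition on such labels.

*(d) Concentration.* For $\theta\in\Omega$, $\mathcal Z\tilde g_j(\theta)$ is a sum of independent centred terms. Its second moment is of order $\|\tilde g_j\|^2$, and its fourth moment is at most $C(\|\tilde g_j\|^4+\|\tilde g_j\|^2t_j^2/m)$. Hölder's inequality gives $E|\mathcal Z\tilde g_j(\theta)|\ge c\|\tilde g_j\|-Ct_j/\sqrt m$.

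The functionals $|x|_m$ and $\int_\Omega|\mathcal Zx|$ are convex and $Cm^{-1/2}$-Lipschitz. Talagrand's inequality and a union bound give, for all tuples,

$$|g_j|_m\le C(\|g_j\|+\Delta_j),\quad|\tilde g_j|_m\le C(\|\tilde g_j\|+\Delta_j),\quad\int_\Omega|\mathcal Z\tilde g_j|\ge c\|\tilde g_j\|-C\Delta_j. \tag{20}$$

The $g_j$ have disjoint supports, so (17), (18) and (20) imply $|g|_m\le C\epsilon$ and $|e|_m\le C\vartheta\epsilon$.

Put $x_j=\mathcal Z(q+a'+\sum_{i\ge j}\tilde g_i)$ for $0\le j\le J+1$. Let $\psi$ be the convex function on $\mathbb C$ equal to $|x|^2$ for $|x|\le\epsilon$ and to $2\epsilon|x|-\epsilon^2$ otherwise.

Condition further on which inputs lie outside $U_j$ and on their values. Then $x_{j+1}$ is fixed, while the $\tilde g_j(u_k)$ are independent and centred. Since $|\nabla\psi|\le2\epsilon$, Hoeffding's inequality gives, for all tuples,

$$\Big|\int_\Omega\nabla\psi(x_{j+1})\cdot\mathcal Z\tilde g_j\Big|\le C\epsilon\Delta_j . \tag{21}$$

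For each $j$ and $\epsilon$, (20) and (21) fail with probability $O(e^{-\log^2m})$. The total failure probability is thus below $m^{-4s}$.

*(e) Telescoping.* Let $\Phi_j=\int_\Omega\psi(x_j)$ and $G_j=\{\theta\in\Omega:|x_j|,|x_{j+1}|\le\epsilon\}$. Convexity and (21) yield

$$\Phi_j\ge\Phi_{j+1}-C\epsilon\Delta_j+\int_{G_j}|\mathcal Z\tilde g_j|^2 .$$

Take a small $\delta>0$, independent of $\vartheta$. If some $|x_j|$ exceeds $\epsilon$ on a set of measure $\delta$, then $\Phi_0\ge(\delta-C\vartheta)\epsilon^2$. Otherwise, by (9) and (20), for every $j$

$$\Big(\int_{G_j}|\mathcal Z\tilde g_j|^2\Big)^{1/2}\ge\int_\Omega|\mathcal Z\tilde g_j|-\sqrt{6\delta}\,|\tilde g_j|_m\ge c\|\tilde g_j\|-C\Delta_j .$$

Together with (19), this gives $\Phi_0\ge c\|q\|^2+c\sum\|\tilde g_j\|^2-C\vartheta\epsilon^2$.

In both cases $\Phi_0\ge c\epsilon^2$ for small $\vartheta$. Since $\psi(x)\le2\epsilon|x|$ and $|e|_m\le C\vartheta\epsilon$, we obtain $\int_\Omega|\mathcal Z(g+a)|\ge c\epsilon$.

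*(f) Passing to the true zeros.* For $\theta\in\Omega$, $|X_\theta[1]|\asymp m^{-1/2}$ on the unit disc. Hence the last integral is also at least $c|a|m^{-1/2}-C\epsilon$. With $\epsilon'=\epsilon+|a|m^{-1/2}$,

$$\int_\Omega|\mathcal Z(g+a)|\ge c\epsilon',\qquad\int_\Omega\|X_\theta[g+a]\|_*^2\le C\epsilon'^2 .$$

Moreover,

$$\int_\Omega\|X_\theta[\nu_0/\|b\|]-F_\theta\|_*^2\le C(K^{-2}+1/m)\le C\vartheta^4.$$

By (10), outside a subset of $\Omega$ of measure $C\vartheta^2$, the function $X_\theta[\nu_0]$ has a zero $\lambda'_\theta$ within $2\vartheta$ of $\lambda(F_\theta)$. At this zero, $X_\theta[\nu]=X_\theta[g+a]$.

By Cauchy's estimate and the Cauchy–Schwarz inequality, the integral of $|X_\theta[\nu](\lambda'_\theta)|$ over the remaining angles is at least $(c-C\vartheta)\epsilon'$. The integral of its square is at most $C\epsilon'^2$. The Paley–Zygmund inequality completes the proof. ∎

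The estimate is now defined as follows. Put $m=N/((s+1)\log N)$ and $\epsilon^2=\rho(m,\sigma)$. Take a sup-norm $\epsilon$-net $\mathcal M_0\subset\mathcal M$ of log-cardinality at most $C\epsilon^{-1/s}$ [17]. For $\nu\in\mathcal M_0$, form the compact convex set

$$\mathcal C_\nu=\{((h'*\nu)_k)_{k<N}:\ h'\in\mathbb R^N,\ h'_0=1,\ |h'|\le2\Gamma\}.$$

Let $D(\nu,\nu')$ be the $|\cdot|_m$-distance between $\mathcal C_\nu$ and $\mathcal C_{\nu'}$. If it is positive, bisect a shortest segment between the sets by the hyperplane orthogonal to it in this norm. Say that $\nu'$ *defeats* $\nu$ if $\dot y$ lies in the closed half-space containing $\mathcal C_{\nu'}$. Define

$$\hat\mu=\arg\min_{\nu\in\mathcal M_0}\ \max\{D(\nu,\nu'):\nu'\text{ defeats }\nu\},\qquad\max\emptyset=0. \tag{22}$$

***Theorem 3:*** Under (A1)–(A3), the estimate (22) satisfies $E\ell(\hat\mu,\mu)\le C\rho(N/\log N,\sigma)$.

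*Proof:* Let $\nu_0\in\mathcal M_0$ be within $\epsilon$ of $\mu$. If $\nu'$ defeats $\nu_0$, then

$$D(\nu_0,\nu')/2\le|h*(\mu-\nu_0)|_m+|\xi_{\nu'}|,$$

where $\xi_{\nu'}$ is the component of $\dot z$ normal to the hyperplane. Given the input, $\xi_{\nu'}$ is sub-Gaussian with variance parameter $4\sigma^2/m$.

If $D(\nu_0,\hat\mu)>0$, one of $\nu_0,\hat\mu$ defeats the other. So $D(\nu_0,\hat\mu)$ is at most the criterion (22) evaluated at $\nu_0$. By (4),

$$E\,D(\nu_0,\hat\mu)^2\le C(\epsilon^2+\sigma^2\epsilon^{-1/s}/m)\le C\epsilon^2 . \tag{23}$$

It remains to bound $\ell$ by $D$. Take any $h'$ as in $\mathcal C_\nu$, and let $H_\theta$ now denote its transform at a scale $m'\in\{2^{-i}m:0\le i<n_0\}$. Jensen's formula gives

$$\int\log^-|H_\theta(0)|\le\int\log^+|H_\theta(0)|\le2\Gamma.$$

So, for a small constant $\tau$, $|H_\theta(0)|\ge2\tau$ outside a set of measure $c_1/4$. By (9),

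$$\int\|dH_\theta/d\lambda\|_*^2\le3\sum_k(h'_k)^2(k/m')^2e^{-2k/m'} .$$

The right-hand sides, summed over all dyadic scales, total at most $C$. Hence, for a large constant $n_0$, there is a scale at which $|H_\theta|\ge\tau$ on the whole unit disc, outside a set of angles of measure $c_1/2$.

Apply Lemma 2 at all $n_0$ scales. Take $\nu$ with $\ell(\nu_0,\nu)^{1/2}\ge Cm^{-s}$, and put $x=h'*\nu-h''*\nu_0$ for admissible $h',h''$. At the zeros $\lambda'_\theta$ we have $X_\theta[x]=H_\theta X_\theta[\nu]$. Using (9) at the scale just found,

$$|x|_m\ge c|x|_{m'}\ge c\,\ell(\nu_0,\nu)^{1/2}.$$

The terms with $k\ge N$ contribute at most $C\sqrt Ne^{-N/m}\le m^{-s}$ to $|x|_m$. Thus, with probability $1-O(m^{-4s})$,

$$\ell(\nu_0,\nu)^{1/2}\le C(D(\nu_0,\nu)+m^{-s})\qquad\text{for all }\nu\in\mathcal M_0 .$$

On $\mathcal M$ we have $\ell(\nu,\nu_0)\le(B/v_0)^2\ell(\nu_0,\nu)$. Also $\ell(\hat\mu,\mu)^{1/2}\le\ell(\hat\mu,\nu_0)^{1/2}+\epsilon$. The theorem follows from (23). ∎

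## V. Lower Bound

The next lemma shows that a change of the internal signal which preserves its deep zeros can be absorbed by the dynamics.

For $w\in\mathbb R^N$ with $w_0\ne0$, write $w(\zeta)=\sum w_k\zeta^k$. Let $P_w$ be the monic polynomial formed from the zeros of $w(\zeta)$ in $|\zeta|<e^{-1/m}$, and let $n(w)$ be its degree. The space

$$\mathcal V(w)=\{x\in\mathbb R^N:\zeta P_w\text{ divides }x(\zeta)\}$$

has codimension at most $n(w)+1$. With "avg" denoting the mean over $|\lambda|=1$, put

$$\Xi(w)=\int\log^-|X_\theta[w](2)|,\qquad\Lambda_\theta=\exp(-\operatorname{avg}\log|X_\theta[w]|).$$

In this section, convolutions are restricted to $k<N$.

***Lemma 3:*** Let $m\le N$ be large and $|w_k|\le C$. Then $n(w)\le Cm(1+\Xi(w))$. Every $x\in\mathcal V(w)$ equals $w*\alpha$ for some $\alpha\in\mathbb R^N$ with $\alpha_0=0$ and

$$|\alpha|^2\le e^{6N/m}\int\Lambda_\theta^2\operatorname{avg}|X_\theta[x]|^2 . \tag{24}$$

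If the $w_k$ are moreover i.i.d. and centred, with density at most $C$, then

$$E\Xi\le C,\qquad E\Lambda_\theta^2\le C,\qquad E\sup_\theta\Lambda_\theta^2\le Cm^{1/8}.$$

*Proof:* Apply Jensen's formula between the radii $e^{-1/m}$ and $e^{-1/(2m)}$. On the outer circle, the mean of $\log|m^{-1/2}w(\zeta)|$ is at most $C$ by Parseval's identity. This gives $n(w)/(2m)\le C+\Xi(w)$.

The quotient $x(\zeta)/w(\zeta)$ is analytic in $|\zeta|<e^{-1/m}$ and vanishes at zero. The logarithm of its modulus is subharmonic, so its squared modulus at $\zeta_\theta(0)$ is at most $\Lambda_\theta^2\operatorname{avg}|X_\theta[x]|^2$. Let $\alpha$ consist of its first $N$ Taylor coefficients. Parseval's identity gives (24).

For the moments we use the theorem of [15]: if independent coordinates have densities at most $D$, their orthogonal projection onto any $j$-dimensional subspace has density at most $(CD)^j$. With $j=1$ this gives $E\Xi\le C$.

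Fix $\theta'$. Let $M_+$ and $M_-$ be the maxima of $|X_{\theta'}[w]|$ on $|\lambda|\le5/4$ and $|\lambda|\le1/4$, respectively. For $|\theta-\theta'|\le1/(4m)$, the function $\log(M_+/|X_\theta[w]|)$ is nonnegative and superharmonic in the unit disc. It equals $\log(M_+/M_-)$ at a point of modulus at most $1/2$, where the Poisson kernel is at least $1/3$. Hence $\Lambda_\theta\le M_+^2/M_-^3$.

All moments of $M_+$ are bounded, by Cauchy's formula and Hoeffding's inequality. The derivatives of orders $0,\dots,99$ of $X_{\theta'}[w]$ at zero form a vector $Uw$. The matrix $UU^*$ has entries $m^{-1}\sum_{k<N}(k/m)^{j+j'}e^{-6k/m}$, so $UU^*\succeq cI$.

Since $\operatorname{Re}(U^*U)\succeq U^*U/2$, the real-linear map $w\mapsto Uw$ has at least 100 singular values above $c$. By [15] and Cauchy's estimate, $P(M_-\le t)\le Ct^{100}$. Therefore $E(M_+^2/M_-^3)^{16}\le C$. Covering the circle with $O(m)$ arcs completes the proof. ∎

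***Theorem 4:*** Under (A1)–(A3), already for Gaussian noise,

$$\mathcal R_N(\sigma)\ge c\big\{(\sigma^2L/N)^{2s/(2s+1)}+(\log N/N)^{2s}\big\}.$$

*Proof:* *(a) Priors.* Put $\mu_0(u)=B(u-Eu_0)/2$ and $\epsilon=c_2d^{-s}$, with a small constant $c_2$. In the $i$th of $d$ equal intervals, combine three disjoint smooth bumps into a function $g_i\perp1,\mu_0$ with $\|g_i\|_\infty\le\epsilon$ and $\|g_i\|^2=c\epsilon^2/d$.

For $a\in[-1,1]^d$, the function $\mu_a=\mu_0+\sum a_ig_i$ lies in $\mathcal M$ and has derivative at least $B/4$. Lemma 3 thus applies to $w^a=(\mu_a(u_k))_{k<N}$, with constants independent of $d$ and $c_2$.

Given $\hat\mu$, let $\hat a$ minimize $\ell(\hat\mu,\mu_a)$ over the cube. The triangle inequality for angles between lines gives $\|\mu_{\hat a}-t\mu_a\|^2\le C\ell(\hat\mu,\mu_a)$ for some $t$. Projection onto $\mu_0$ gives the same bound for $(1-t)^2$. Hence

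$$\ell(\hat\mu,\mu_a)\ge c\,\epsilon^2|\hat a-a|^2/d . \tag{25}$$

Let $\gamma_1,\dots,\gamma_{N-1}$ be independent $\mathcal N(0,\tau^2/N)$, with $\tau^2=(\Gamma^2-1)/2$, and let the later terms vanish. Assumption (A2) fails with probability at most $e^{-cN}$, which is negligible. Let $Q_w$ be the law of $y=\gamma*w+z$ for given $w$. We claim that if $w'-w=w*\alpha+e$ with $\alpha_0=0$, then

$$\mathrm{KL}(Q_{w'},Q_w)\le C\big(N|\alpha|^2+|e|^2/\sigma^2\big), \tag{26}$$

the last term being absent when $e=0$.

Indeed, $\gamma*w'=(\gamma+\gamma*\alpha)*w+\gamma*e$. The map $\gamma\mapsto\gamma+\gamma*\alpha$ fixes $\gamma_0$ and is triangular with unit diagonal. Also $E\gamma_k(\gamma*\alpha)_k=0$. So the divergence of the transformed prior from the prior is $NE|\gamma*\alpha|^2/(2\tau^2)$. The chain rule adds $E|\gamma*e|^2/(2\sigma^2)$. Since $E|\gamma*x|^2\le(1+\tau^2)|x|^2$, (26) follows.

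*(b) The first term.* Let $\sigma>0$, and put

$$d=\lceil(N/(L\sigma^2))^{1/(2s+1)}\rceil,\qquad\sigma_1=\max(\sigma,N^{-\kappa}),\qquad m=N/\max\{1,\tfrac16\log(1/\sigma_1)\}.$$

Fix a vertex $a$ and write $w=w^a$. Redraw each input independently from $f$ conditioned on its interval. Call the new inputs $u'_k$, and put $w^\circ=(\mu_a(u'_k))$. Consider the quadratic form

$$\mathcal Q(x)=\min_{\alpha:\,\alpha_0=0}\{|x-w^\circ*\alpha|^2+\sigma_1^2N|\alpha|^2\}\le|x|^2 .$$

The integral in (24) is a quadratic form in $x$ with trace at most $C\int\Lambda_\theta^2$. Splitting $\mathbb R^N$ into $\mathcal V(w^\circ)$ and its orthogonal complement gives

$$E\operatorname{tr}\mathcal Q\le En(w^\circ)+1+C\sigma_1^2Ne^{6N/m}\le C(m+\sigma_1N)\le CN/L .$$

Flipping $a_i$ changes $w$ by $x^i=(\mp2g_i(u_k))_k$. Given $u'$, the entries of $x^i$ are independent and centred. Since the $g_i$ have disjoint supports,

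$$\sum_iE\mathcal Q(x^i)\le4\epsilon^2E\operatorname{tr}\mathcal Q\le C\epsilon^2N/L.$$

Let $\alpha^i$ be the minimizer for $x^i$. Then $\sum_i|\alpha^i|^2\le4\epsilon^2/\sigma_1^2$. The entries of $w-w^\circ$ are independent, centred and $O(1/d)$. Hoeffding's inequality on a grid gives $E\sup_{|\zeta|=1}|(w-w^\circ)(\zeta)|^2\le CNd^{-2}\log N$. Therefore

$$\sum_iE|(w-w^\circ)*\alpha^i|^2\le\frac{C\epsilon^2N\log N}{d^2\sigma_1^2}\le\frac{C\epsilon^2N}{L}.$$

Apply (26) with $e=x^i-w*\alpha^i$. The divergence between neighbouring vertices, averaged over $i$ and the input, is at most $C\epsilon^2N/(dL\sigma^2)\le Cc_2^2\le1/2$. Assouad's lemma in its averaged form and Pinsker's inequality [16] give $E|\hat a-a|^2\ge cd$ for a uniformly drawn vertex. By (25), the first term follows.

*(c) The second term.* We may take $\sigma=0$, since the observer can add noise. Put $m=24N/\log N$, and draw $a$ uniformly from the cube. Call $a$ *regular* if

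$$w_0^a\ne0,\qquad\Xi(w^a)\le C_3,\qquad\sup_\theta\Lambda_\theta^2\le C_3N^{1/8}.$$

For large $C_3$ this has probability at least $0.9$. Choose $d\asymp m$ so large that $n(w^a)+1\le d/2$ for regular $a$. Then

$$E_a=\{x\in\mathbb R^d:w^{a+x}-w^a\in\mathcal V(w^a)\}$$

is a linear space of dimension at least $d/2$. It depends on $a$ only through $P_{w^a}$.

Fix the input and $\delta>0$. Let $\mathcal A$ be the set of regular $a$ for which $Q_{w^a}\{|\hat a-a|\le\delta\sqrt d\}\ge2/3$. If $a,a'\in\mathcal A$ and $a'-a\in E_a$, then (24) and (26) bound the divergence by $CN^{1+1/4+1/8}\epsilon^2=o(1)$. The two success events must therefore intersect, so

$$a,a'\in\mathcal A,\quad a'-a\in E_a\quad\Longrightarrow\quad|a-a'|\le2\delta\sqrt d . \tag{27}$$

We show that (27) forces $\mathcal A$ to have small volume. Let $\Pi^a$ be the orthogonal projection onto $E_a$. The map $a\mapsto\Pi^a$ is semialgebraic, hence continuously differentiable outside a closed null set. Define $T_x(a)=a+\Pi^ax$. Take $x=t\xi$, with $\xi$ standard Gaussian in $\mathbb R^d$ and $t$ independent and uniform on $[1,2]$.

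Uniformly in complex $v$, $\int_1^2\log^-|1+tv|\,dt\le C$. The derivative of $T_x$ has the form $I+tM$, with $M$ independent of $t$. Applying the last bound to the eigenvalues of $M$, and then to the integrand of $\Xi$, gives

$$E_x\log^-|\det DT_x(a)|\le Cd,\qquad E_x\,\Xi(w^{T_x(a)})\le C_3+C .$$

If $|x|\le4\sqrt d$, the entries of $w^{T_x(a)}$ are bounded, because $\epsilon\sqrt d\le1$. By Markov's inequality and Lemma 3, for almost every $a\in\mathcal A$ the conditions

$$|x|\le4\sqrt d,\qquad|\det DT_x(a)|\ge e^{-Cd},\qquad n(w^{T_x(a)})\le Cd$$

hold together with probability at least $1/2$. The area formula then yields

$$\tfrac12\operatorname{vol}\mathcal A\le e^{Cd}\int_{|b|\le5\sqrt d,\ n(w^b)\le Cd}E_x\,\#\{a\in\mathcal A:T_x(a)=b\}\,db .$$

If $T_x(a)=b$, then $P_{w^a}$ divides $P_{w^b}$. This leaves at most $2^{Cd}$ choices of $P_{w^a}$. Each choice fixes the space $E_a$ and its projection $\Pi$, and forces $a=b-\Pi x$. By (27), $\Pi x$ must then fall in a fixed set of diameter at most $2\delta\sqrt d$. Since $\dim E_a\ge d/2$, the bound on the Gaussian density shows that this has probability at most $(5\delta)^{d/2}$ for $\delta<1/5$.

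The ball of radius $5\sqrt d$ has volume at most $e^{Cd}$. Therefore $\operatorname{vol}\mathcal A\le e^{Cd}\delta^{d/2}\le2^d/10$ for a small constant $\delta$. With probability at least $0.8$, $a$ is thus regular and outside $\mathcal A$. By (25), the Bayes risk is at least $c\epsilon^2\asymp(\log N/N)^{2s}$. ∎

*Remark 1:* Theorem 1 fails if the system has been driven by unobserved inputs since time $-\infty$. Let $\gamma_i$ be independent $\mathcal N(0,\tau^2/D)$ for $N\le i<N+D$, and zero for the other $i\ge1$. Given the past inputs, these terms add to the record a Gaussian vector whose covariance tends to $\tau^2\|\mu_a\|^2I$ as $D\to\infty$. The norm $\|\mu_a\|$ is the same at all vertices. The model thus tends, in total variation, to static regression with a fixed noise level. Assouad's lemma then gives a minimax error of at least $cN^{-2s/(2s+1)}$, even for $\sigma=0$.

## VI. Example

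Table I specializes Theorem 1 to Lipschitz characteristics ($s=1$), the smoothness assumed in [1]. The entries are theoretical orders of the squared error.

TABLE I
Order of the Error for $s=1$

| Noise level | Standard estimate | Minimax under (A1)–(A3) | Static element |
|---|---|---|---|
| fixed $\sigma\in(0,1]$ | $N^{-2/3}$ | $(\sigma^2\log(e/\sigma)/N)^{2/3}$ | $(\sigma^2/N)^{2/3}$ |
| $\sigma=N^{-1/2}$ | $N^{-2/3}$ | $(\log N)^{2/3}N^{-4/3}$ | $N^{-4/3}$ |
| $\sigma=0$ | $N^{-2/3}$ | $(\log N)^2N^{-2}$ | $N^{-2}$ |

## VII. Conclusions

For a Hammerstein system started from rest and satisfying (A1)–(A3), the system noise can be removed without a model of the linear block. Up to constants, a record of length $N$ is worth $N/L$ direct measurements of the nonlinearity, at every noise level $\sigma\le1$. For $\sigma\ge N^{-1/(20s)}$, this is achieved by an explicit pre-filter combined with orthogonal series estimates. For smaller noise, the estimate given here searches an exponentially large net. A fast algorithm for that range, sharp constants, and adaptation to unknown $s$ and $\sigma$ remain open.
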